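# How Many Adaptations Does AirMCMC Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the warm-up of Adapted Increasingly Rarely (Air) versions of the Random Walk Metropolis algorithm. The initial proposal covariance is wrong by a factor $\kappa$, and the run consists of $k$ non-adaptive epochs of lengths $n_1,\dots,n_k$. The target is log-concave on $\mathbb R^d$ and well conditioned after an unknown linear map. We prove that using the empirical covariance of the previous epoch corrects a factor $\prod_i\big(n_i/\tilde O(d^2)\big)$. In high dimension, no adaptation rule based on the chain output does better, up to factors polynomial in $d$ per epoch. Hence the optimal warm-up time scales as $\kappa^{1/k}$. When $k$ is unrestricted, tuning takes $d^2\log\kappa$ iterations up to a logarithmic factor, and equal lags of about $d^2$ achieve this.

## 1. Introduction

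Suppose that we wish to sample from a density $\pi\propto e^{-U}$ on $\mathbb R^d$. The Random Walk Metropolis (RWM) algorithm with proposal covariance $C\succ0$ draws independent $W_j\sim N(0,I)$ and $E_j\sim{\rm Exp}(1)$, puts $Z_j=C^{1/2}W_j$, and sets

$$X_j=\begin{cases}X_{j-1}+Z_j&\text{if }U(X_{j-1}+Z_j)-U(X_{j-1})\le E_j,\\ X_{j-1}&\text{otherwise.}\end{cases}\tag{1}$$

A poor choice of $C$ makes the chain slow, so $C$ is commonly learned during the run [11]. Chimisov, Łatuszyński and Roberts [8] proposed to change the kernel only at prescheduled times $N_i=n_1+\dots+n_i$. For the RWM, a warm-up with $k$ such epochs takes the following form.

> **Algorithm 1: AirRWM.** Fix $X_0$ and lags $n_1,\dots,n_k$. Put $N_0=0$ and $N=N_k$.
>
> 1. For $i=1,\dots,k$:
>    - choose $C_i\succ0$ from the transcript so far;
>    - make $n_i$ steps of (1) with $C=C_i$.
> 2. From the full transcript, choose a matrix $S\succ0$. Output $X_N$ and $S$.

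The *transcript* consists of the states, all proposed increments, and any auxiliary randomness. The adaptation rule may be any measurable function of it.

The theory in [8] is asymptotic, and its constants refer to the worst kernel in the family. It therefore cannot show what adaptation gains. The experiments in [8] suggest that few adaptations are needed, and that paper ends by asking for the optimal lags. We ask a more specific question.

*How large an error in the initial covariance can $k$ epochs correct, under the best possible rule?*

The answer is essentially the product of the lags. Theorem 1 attains this with a simple rule, and Theorem 2 shows that no rule does better in high dimension. Theorem 3 gives lower bounds on the numbers of iterations and adaptations in every dimension $d\ge2$.

Section 2 gives a heuristic, and Section 3 states the results. Section 4 relates them to earlier work, Section 5 applies them to the choice of lags, and Section 6 discusses their limits. Proofs are in Section 7, with three lemmas deferred to Appendix A.

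## 2. Motivating Example

This section is heuristic and is not used later. Take a Gaussian target with variance $1$ on an unknown subspace and variance $\kappa\gg1$ on its complement, both of dimension $d/2$. Run the RWM with $C=I/d$ for $n$ steps.

In the wide directions the chain is nearly a free random walk. The empirical covariance of such a walk has $j$-th eigenvalue of order $n/j^2$. So every wide direction is enlarged by a factor of at least about $n/d^2$, although the chain is far from equilibrium. If this gain can be repeated, $k$ epochs correct a factor $(n/d^2)^k$.

A cleverer rule does better here. Regressing the narrow coordinates on the wide ones locates the subspace to within an angle of order $1/n$, for fixed $d$. This allows the variance to grow by $n^2$ per epoch. In one dimension, bisection on the acceptance rate is faster still.

Such shortcuts extrapolate beyond the region that the chain has visited. Theorem 2 defeats them by hiding a new narrow subspace just beyond the reach of each epoch.

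## 3. Warm-up Theory for AirRWM

Throughout, $N\ge\max\{d,10\}$. The letter $c$ denotes positive absolute constants that may change from line to line, and $\lesssim$ hides such constants.

**Assumption 1.** The function $U$ is $C^2$ with $\min U=0$. For some unknown $\Sigma\succ0$ and a known initial guess $S_0$,

$$\Sigma^{-1}\preceq\nabla^2U\preceq K\Sigma^{-1},\qquad S_0\preceq\Sigma\preceq\kappa S_0 .$$

Thus $K$ is the condition number after preconditioning, and $\kappa$ is the part that adaptation should remove. We consider two goals:

- *mixing*, meaning that $\|\mathcal L(X_N)-\pi\|_{TV}$ is small;
- *tuning*, meaning that $\chi(S)$ is small, where

$$\chi(S)=\frac{\operatorname{tr}(\Sigma^{-1}S)}{d\,\lambda_{\min}(\Sigma^{-1}S)}\ge1 .$$

By Jensen's inequality, $\chi(S)$ bounds from above the inhomogeneity factor monitored in [8].

### 3.1. What the empirical covariance achieves

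> **Algorithm 2: Windowed AirRWM.** In Algorithm 1 take $C_i=\theta S_{i-1}$ and $S=S_k$, where
> $$S_i=\frac1{n_i}\sum_{j=N_{i-1}}^{N_i-1}(X_j-\bar X_i)(X_j-\bar X_i)^{\mathsf T}$$
> and $\bar X_i$ is the mean of the same points. If this matrix is singular, put $S_i=S_{i-1}$.

**Theorem 1.** *There are absolute constants $c_1,c_2$ with the following property. Let Assumption 1 hold, let $H\ge d+U(X_0)+\log N$, and put*

$$\theta=\frac1{c_1KH},\qquad D=c_2K^2H^2\log N .$$

*Suppose that every $n_i\ge D$ and that*

$$\prod_{i=1}^k\frac{n_i}{D}\ge\kappa .\tag{2}$$

*Then Algorithm 2 satisfies:*

*i) $\chi(S_k)\le cKH/d$ with probability at least $1-e^{-d}$;*

*ii) $\|\mathcal L(X_N)-\pi\|_{TV}\le e^{-d}$.*

**Remark.** The algorithm starts from a single point and uses no regularisation, restarts or tempering. If $U(X_0)$ and $\log N$ are $O(d)$, we may take $H=O(d)$.

### 3.2. No rule beats the product of the lags

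Let $\mathcal N_\kappa$ be the class of targets $N(0,\Sigma)$ with $I\preceq\Sigma\preceq\kappa I$. They satisfy Assumption 1 with $K=1$ and $S_0=I$. In statements about this class, the chain starts at the mode $X_0=0$, and the rule may depend on $d$ and $\kappa$.

**Theorem 2.** *There is an absolute constant $c_3$ with the following property. Let $d>k$ and $\chi_0\ge1$, and put*

$$r=\Big\lfloor\frac{d-1}k\Big\rfloor,\qquad Q=c_3N^{2/r}d^6\log^2N .$$

*Suppose that*

$$\kappa\ge\chi_0^2\,Q^{k+1}\prod_{i=1}^kn_i .\tag{3}$$

*Then, for every adaptation rule in Algorithm 1:*

*i) some $\pi\in\mathcal N_\kappa$ has $\mathbb P(\chi(S)\le\chi_0)<2/3$;*

*ii) some $\pi\in\mathcal N_\kappa$ has $\|\mathcal L(X_N)-\pi\|_{TV}\ge3/4$.*

**Remark.** If $d>k\lceil\log N\rceil$, then $Q\lesssim d^8$. Conditions (2) and (3) are then complementary up to factors polynomial in $d$ per epoch.

### 3.3. Lower bounds in every dimension

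**Theorem 3.** *Let $d\ge2$ and $\chi_0\ge1$, and let $\kappa/\chi_0$ exceed a sufficiently large absolute constant. Suppose that a rule in Algorithm 1 achieves $\mathbb P(\chi(S)\le\chi_0)\ge2/3$ for every $\pi\in\mathcal N_\kappa$. Then*

$$N\gtrsim d^2\log(\kappa/\chi_0)\qquad\text{and}\qquad k\gtrsim\frac{\log(\kappa/\chi_0)}{\log N}.$$

## 4. Comparison with available theory

Work on AirMCMC since [8] gives almost sure rates, error bounds and simpler proofs [13, 14, 15]. It assumes mixing or contraction uniformly over the kernels, and so does not measure the gain from tuning. The lower bounds of Brown and Rosenthal [4] concern subgeometric convergence rather than conditioning.

Without adaptation, Andrieu, Lee, Power and Wang [1] prove that the RWM mixes in $\tilde O(\kappa d)$ steps. We use their spectral gap estimate in the last epoch, and Lemma 2 below is a variant of their close coupling argument.

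The closest work is that of Hird, Maire and Negrea [12], on Langevin-type and proximal samplers. They analyse a single adaptation, learned from nearly independent draws of the untuned chain. Their learning cost therefore includes the mixing time of that chain. In Theorem 1 only the last epoch needs to mix, and a single change of kernel already replaces $\kappa$ by $\sqrt\kappa$. We know of no earlier result that determines how the cost depends on the number of adaptations.

The design of Algorithm 2 is not new. Windowed covariance estimates go back to [10] and are used in Stan [6]. Fast growth of a covariance that is fed back into the dynamics was proved by Vihola [20] for the Adaptive Metropolis algorithm on a flat target, and it also appears in mean-field samplers [9]. Rounding algorithms such as [16] obtain polylogarithmic dependence on the initial conditioning by sampling from a sequence of modified targets.

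Revealing one hidden piece of an instance per round is an idea from Nemirovski's lower bound for parallel optimisation [17]. A $k$-th root law is also known for batched bandits [18]. Here the proposals within an epoch depend on earlier decisions, so the exact exponent requires an analysis of the Metropolis dynamics. The first bound of Theorem 3 uses the bit-counting argument familiar from comparison-based optimisation [19]. Lower bounds for samplers that see exact gradients are proved in [7].

## 5. Examples: choosing the lags

### 5.1. A fixed number of epochs

Let $N^*(k,d,\kappa)$ be the least $N$ for which some AirRWM with $k$ epochs has $\|\mathcal L(X_N)-\pi\|_{TV}\le1/2$ on all of $\mathcal N_\kappa$.

**Corollary 1.** *For fixed $d>k$, with $r$ as in Theorem 2,*

$$\frac1{k(1+4/r)}\le\liminf_{\kappa\to\infty}\frac{\log N^*}{\log\kappa}\le\limsup_{\kappa\to\infty}\frac{\log N^*}{\log\kappa}\le\frac1k .$$

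*In particular, the optimal exponent tends to $1/k$ as $d\to\infty$.*

**Proof of Corollary 1.** For the upper bound, use equal lags and $H=d+\log N$ in Theorem 1. For the lower bound, Theorem 2 with $\chi_0=1$ forces $\kappa<Q^{k+1}N^k=N^{k+2(k+1)/r+o(1)}$. $\square$

### 5.2. The fastest schedule

**Corollary 2.** *Let $d\ge2$ and $3\le\kappa\le\exp(e^d)$. With $\lceil\log\kappa\rceil$ equal lags of order $d^2\log(d\log\kappa)$, Algorithm 2 achieves $\chi(S)=O(1)$ on $\mathcal N_\kappa$ with probability at least $1-e^{-d}$. Once $\kappa$ exceeds an absolute constant, its total length is optimal among all lags and rules up to a factor $O(\log(d\log\kappa))$.*

**Proof of Corollary 2.** Here $\log N\lesssim\log(d\log\kappa)\lesssim d$. Apply Theorem 1 with $H=O(d)$ and $n_i\ge eD$, and compare with Theorem 3. $\square$

### 5.3. Polynomial lags

Take the lags $n_i\asymp i^\beta$ of [8], and fix $d\ge2$. By Theorem 3, reaching even $\chi(S)\le\sqrt\kappa$ requires $k\log k$ to be at least of order $\log\kappa$. Every rule therefore needs at least of order

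$$(\log\kappa/\log\log\kappa)^{1+\beta}$$

iterations. Growing lags help the asymptotic theory, but they slow the warm-up. This suggests keeping the lags near $d^2$ until the covariance stops growing, and only then increasing them.

## 6. Discussion

For random walk proposals in high dimension, the empirical covariance of the last epoch attains the optimal exponent of $\kappa$ for every fixed number of adaptations. Three limitations remain.

First, Theorem 1 uses a step size of the usual order $1/d$, but with a small constant that depends on $K$. It does not cover the customary value $2.38^2/d$.

Second, for fixed $k$ the powers of $d$ in Theorems 1 and 2 do not match. We determine the power of $d$ only for tuning with unrestricted $k$.

Third, the lower bounds concern rules that see the transcript, as in the generic sampler of [8]. They exclude rules that use exact values of $U$, such as acceptance probabilities. Some such restriction is necessary, since $O(d^2)$ exact values determine a Gaussian target.

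## 7. Proofs for Section 3

We begin with estimates for a single epoch. Let $(X_j)_{j\le n}$, with $n\le N$, follow (1) with a fixed $C$ from $X_0=x$. Here $U\ge0$ is $C^2$, and $\mu(dy)=e^{-U(y)}dy$ may have infinite mass. Norms and inner products of functions are those of $L^2(\mu)$.

Write $q$ for the density of $N(0,C)$. The kernel $P$ is a self-adjoint contraction, with Dirichlet form

$$\mathcal E(g)=\|g\|^2-\langle g,Pg\rangle=\tfrac12\iint(g(y)-g(y'))^2q(y'-y)\min\{e^{-U(y)},e^{-U(y')}\}\,dy\,dy' .$$

Put $B=\{y:|C^{-1/2}(y-x)|\le N^2\}$. Let $h$ be the $\mu$-density of $X_1$ on the event that the first proposal is accepted. For every $t$,

$$\mathbb P(\text{the first acceptance is at step }t,\ X_t\in dy)\le h(y)\mu(dy).\tag{4}$$

**Lemma 1.** *For all $s>0$:*

*(a) the chain leaves $B$ with probability at most $e^{-N}$;*

*(b) $\|h\|\,\|1_B\|\le N^de^{U(x)/2}$;*

*(c) $\mathbb P(\max_jU(X_j)>U(x)+s)\le N^{2d+2}e^{-s}+e^{-N}$;*

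*(d) if the chain is modified to reject all increments with $|Z_j|>\ell$, then*

$$\mathbb P\big(\max_j|X_j-x|>(s+1)\ell\big)\le2N^{d+2}e^{U(x)/2-s^2/(2n)}+e^{-N}.$$

**Lemma 2.** *Let $\nabla^2U\preceq KI$, $K\operatorname{tr}C\le1$ and $z^{\mathsf T}C^{-1}z\le1$. There is an absolute $\varepsilon_0>0$ such that, for every $y$, the acceptance probability at $y$ is at least $\varepsilon_0$ and $\|P(y,\cdot)-P(y+z,\cdot)\|_{TV}\le1-\varepsilon_0$. Moreover,*

$$\int(g(y+z)-g(y))^2\min\{e^{-U(y)},e^{-U(y+z)}\}\,dy\lesssim\mathcal E(g).\tag{5}$$

**Lemma 3.** *There is an absolute $b\ge1$ with the following property. Let $I\preceq\nabla^2U\preceq KI$ and $K\operatorname{tr}C\le1$. Let $d+U(x_*)\le H$, and put $V(y)=(y-x_*)^{\mathsf T}C^{-1}(y-x_*)$. If $n\ge bH$ and $V(x)+U(x)^2\le nH$, then with probability at least $1-2e^{-H}$,*

$$V(X_n)+\sum_{j<n}U(X_j)\le bnH .$$

The main estimate says that an epoch spreads out in every direction, whether or not it mixes.

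**Proposition 1.** *There is an absolute $a$ with the following property. Let $\nabla^2U\preceq KI$, $K\operatorname{tr}C\le1$, $L\ge d\log N+U(x)$ and $n\ge aL$. With probability at least $1-3e^{-L}$, the empirical covariance $\hat S$ of $X_0,\dots,X_{n-1}$ is invertible and*

$$\hat S^{-1}\preceq c\Big(\frac LnC^{-1}+KI\Big).\tag{6}$$

**Proof of Proposition 1.** Put $m=n/(aL)\ge1$ and $T=(m^{-1}C^{-1}+KI)^{-1}$. Fix $v$ with $v^{\mathsf T}Tv=1$ and $\rho\in\mathbb R$, and consider the slab

$$F=\{y:|v^{\mathsf T}(y-x)-\rho|\le1\}.$$

*Step 1: a functional inequality.* The vector $w=Tv$ satisfies $v^{\mathsf T}w=1$, $w^{\mathsf T}C^{-1}w\le m$ and $K|w|^2\le1$. For $y\in F$, choose the sign for which $\pm w\cdot\nabla U(y)\le0$. Then $U\le U(y)+9/2$ on the segment from $y$ to $y\pm3w$, and its endpoint lies outside $F$.

Put $J=\lceil3\sqrt m\rceil$ and $z=3w/J$, so that $z^{\mathsf T}C^{-1}z\le1$. By Cauchy–Schwarz,

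$$g(y)^2\le2g(y\pm3w)^2+2J\sum_{l=0}^{J-1}\big(g(y\pm(l+1)z)-g(y\pm lz)\big)^2 .$$

Multiply by $e^{-U(y)}$, integrate over the two parts of $F$ given by the sign, and apply (5). For an absolute $c'\ge1$ we obtain

$$\|g\|^2\le c'\big(\|g1_{F^c}\|^2+m\mathcal E(g)\big).\tag{7}$$

*Step 2: time spent in one slab.* Let $\phi=1$ on $F$ and $\phi=e^{-1/m}$ off $F$, and define the operator $M=\phi P\phi$. With $u=\phi g$, inequality (7) gives

$$\|g\|^2-\langle g,Mg\rangle\ge\frac2m\|u1_{F^c}\|^2+\mathcal E(u)\ge\frac{\|g\|^2}{e^2c'm}.$$

Since $M$ is self-adjoint and has a nonnegative kernel, $\|M\|\le e^{-8\eta/m}$, where $\eta=1/(8e^2c')$.

Let $\Omega$ be the event that the chain stays in $B$ and accepts a move by time $n/4$. By Lemmas 1(a) and 2, $\mathbb P(\Omega^c)\le2e^{-L}$ if $a$ is large. Call $F$ *bad* if at most $\eta n$ of $X_0,\dots,X_{n-1}$ lie outside it. In that case $\prod_{j<n}\phi(X_j)^2\ge e^{-2\eta n/m}$. Hence (4) and Lemma 1(b) give

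$$\mathbb P(\Omega,\ F\text{ bad})\le e^{2\eta n/m}\sum_{t\le n/4}\langle h,M^{n-1-t}1_B\rangle\le e^{2L-2\eta aL}.$$

*Step 3: all slabs.* Since $KI\preceq C^{-1}$, every $y\in B$ has $|T^{-1/2}(y-x)|\le\sqrt2N^2$. Let $T^{1/2}v$ range over a $1/(8N^2)$-net of the unit sphere, and let $\rho$ range over $\frac12\mathbb Z\cap[-2N^2,2N^2]$. This gives at most $(24N^2)^d\cdot9N^2\le e^{8L}$ slabs. If $2\eta a\ge11$, then with probability at least $1-3e^{-L}$ the event $\Omega$ holds and none of these slabs is bad.

On that event, take any $v$ with $v^{\mathsf T}Tv=1$. Approximate $v$ by a net point and $v^{\mathsf T}(\bar X-x)$ by a grid point. Each approximation causes an error of at most $1/4$. So at least $\eta n$ of the points satisfy $|v^{\mathsf T}(X_j-\bar X)|\ge1/2$. Thus $\hat S\succeq\eta T/4$, which gives (6). $\square$

### 7.1. Proof of Theorem 1

Algorithm 2 is affine equivariant in law, so we may assume that $\Sigma=I$ and $U(0)=0$. Then $|y|^2\le2U(y)$. Put

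$$c_1=2b,\qquad L=(b+6)H\log N,\qquad V_i(y)=(y-X_0)^{\mathsf T}C_i^{-1}(y-X_0).$$

The constant $c_2$ is taken sufficiently large. We show by induction that, at the start $x=X_{N_{i-1}}$ of epoch $i$,

$$\operatorname{tr}S_{i-1}\le c_1H,\qquad d\log N+U(x)\le L,\qquad V_i(x)+U(x)^2\le DH .\tag{8}$$

This holds for $i=1$. Assume it for $i$, so that $K\operatorname{tr}C_i\le1$, and write $x'=X_{N_i}$. The following three statements then hold, except with conditional probability at most $7e^{-H}$.

- By Lemma 3 with $x_*=X_0$, we have $V_i(x')\le bn_iH$, and the average of $U$ over the epoch is at most $bH$. Hence $\operatorname{tr}S_i\le2bH$.
- Apply Lemma 1(c) with $s=5H\log N$, from the first time in the epoch at which $U\le bH$. It gives $d\log N+U(x')\le L$.
- By Proposition 1, $S_i$ satisfies (6) with $C=C_i$ and $n=n_i$.

Since $|x'-X_0|^2\le8L$, these statements imply

$$V_{i+1}(x')\le\frac c\theta\Big(\frac L{n_i}V_i(x')+8KL\Big)\lesssim K^2H^3\log N .$$

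Also $U(x')^2\le L^2\lesssim H^3\log N$. So (8) holds for $i+1$.

Inequality (6) further gives $S_i^{-1}\preceq\frac D{2n_i}S_{i-1}^{-1}+cKI$. Iterating, and using $n_i\ge D$, we get

$$\|S_i^{-1}\|\le\kappa\prod_{l\le i}\frac D{n_l}+2cK .\tag{9}$$

For $i=k$, condition (2) shows that this is $O(K)$. Together with the trace bound, this proves i), because $8ke^{-H}\le e^{-d}$.

For ii), inequality (9) gives $\|S_{k-1}^{-1}\|\lesssim Kn_k/D$. Hence $\lambda=\lambda_{\min}(C_k)$ satisfies

$$1\ge\lambda\ge c\,c_2H\log N/n_k\ge1/N .$$

We use the following known fact. If $\nabla^2U\succeq I$, and a $\pi$-reversible kernel has $\|P(y,\cdot)-P(y',\cdot)\|_{TV}\le1-\varepsilon$ whenever $|y-y'|\le\delta\le1$, then its right spectral gap is at least $c\varepsilon^2\delta^2$. This is [1, Corollary 16 and Lemma 5] combined with the isoperimetric inequality of [2].

By Lemma 2, the last kernel therefore has right spectral gap at least $c\lambda$. It is a positive semidefinite operator, as is every RWM kernel with Gaussian increments [3, Lemma 3.1].

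The last epoch accepts a move in its first half, except with probability $e^{-cn_k}$. Given the time of the first acceptance, the new state has $\pi$-density at most

$$\varepsilon_0^{-1}q(0)e^{U(x)}\int e^{-U}\le\varepsilon_0^{-1}\lambda^{-d/2}e^{U(x)}\lesssim e^L .$$

So, given a history for which the induction succeeds, the law of $X_N$ is within

$$ce^{L/2-c\lambda n_k}+e^{-cn_k}\le e^{-H}$$

of $\pi$ in total variation. Adding the failure probability $7ke^{-H}$ proves ii). $\square$

### 7.2. Proof of Theorem 2

*The targets.* Let $G_1,\dots,G_k$ be independent $r\times d$ standard Gaussian matrices. Define

$$t_1=\frac1{101d^2},\qquad t_{i+1}=\frac{t_i}{Qn_i},\qquad\Lambda_i=\sum_{l\le i}t_lG_l^{\mathsf T}G_l,\qquad U_i(y)=\tfrac12y^{\mathsf T}\Lambda_iy .$$

The target has precision matrix $\Lambda=\Lambda_k+tI$, where $t$ is either $t_{k+1}$ or $t_{k+1}/(3d^2\chi_0^2)$. The event

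$$\mathcal G=\Big\{\sum_l\|G_l\|_F^2\le100d^2,\ \|G_1\|\ge0.01\Big\}$$

has probability at least $0.98$. On $\mathcal G$, both targets lie in $\mathcal N_\kappa$ by (3), and

$$0\preceq\Lambda-\Lambda_i\preceq101d^2t_{i+1}I .\tag{10}$$

Define the *surrogate run* to use the given rule, but with $U_i$ in place of $U$ during epoch $i$. It does not depend on $t$. Its increments in epoch $i$ are independent of $G_i$, because $C_i$ depends only on earlier epochs. We show that the true run is close to the surrogate run.

Put

$$\gamma=10^4N^{2/r},\qquad A=9d^2\log N,\qquad R=400\gamma A^2,\qquad\ell_i^2=32\gamma A/t_i .$$

For large $c_3$ we have $R/Q\le1/(101d^2)$.

*Step 1: the surrogate run is diffusive.* We claim that, with probability at least $0.965$, the event $\mathcal G$ holds and, throughout each epoch $i$,

$$|Z_j|^2\le\gamma|G_iZ_j|^2,\qquad U_i(X_j)\le A,\qquad t_i|X_j|^2\le Rn_i .\tag{11}$$

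By independence, $|G_iZ_j|^2/|Z_j|^2$ is chi-squared with $r$ degrees of freedom. It is below $1/\gamma$ with probability at most $\gamma^{-r/2}\le1/(100N)$. So the first inequality fails somewhere with probability at most $0.01$.

For the other two, condition on matrices in $\mathcal G$ and argue by induction on $i$. The starting point $x$ of epoch $i$ has $t_i|x|^2\le R/Q$, so $U_i(x)\le U_{i-1}(x)+1$, where $U_0=0$. By Lemma 1(c), $U_i$ rises by at most $8d\log N$ during the epoch, except with probability $2N^{-4}$. Hence

$$U_i(X_j)\le i(8d\log N+1)\le A .$$

Since $\sqrt{U_i}$ is a seminorm, an accepted increment has $t_i|G_iZ_j|^2\le8A$, and therefore $|Z_j|\le\ell_i$. The run thus agrees with the chain of Lemma 1(d). Taking $s=2\sqrt{An_i}$ there gives the third inequality in (11), except with probability $2N^{-4}$. Since $4kN^{-4}\le0.004$, the claim follows.

*Step 2: one step reveals little.* Fix matrices in $\mathcal G$. Call a step of epoch $i$, from $y$ with increment $Z$, *regular* if

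$$t_i|y|^2\le Rn_i,\qquad|Z|^2\le\gamma|G_iZ|^2,\qquad|Z|\le\ell_i .$$

Let $u=U_i(y+Z)-U_i(y)$ and $u'=U(y+Z)-U(y)$. For a regular step, (10) gives

$$|u'-u|\le\varepsilon_i\sqrt{t_i}\,|Z|,\qquad\varepsilon_i=\frac{202d^2\sqrt R}{Q\sqrt{n_i}}.$$

Recall that the Hellinger affinity of two laws is $\int\sqrt{dP\,dP'}$. The acceptance probability $e^{-u^+}$ is the probability that a Poisson variable of mean $u^+$ vanishes. Poisson laws of means $v,v'$ have affinity $\exp(-(\sqrt v-\sqrt{v'})^2/2)$, and applying a function cannot decrease affinity. Also

$$\big(\sqrt{u^+}-\sqrt{u'^+}\big)^2\le(u'-u)^2/|u| .$$

So the two accept/reject decisions have affinity at least $1-\min\{1,(u'-u)^2/|u|\}$.

Write $Z=\tau\omega$, where $\tau=|W|$ is independent of $\omega=C_i^{1/2}W/|W|$. Then

$$u=\tfrac12(\omega^{\mathsf T}\Lambda_i\omega)\,\tau(\tau-\tau_0)$$

for some $\tau_0$ depending only on $y$ and $\omega$. For a regular step, $\omega^{\mathsf T}\Lambda_i\omega\ge t_i|\omega|^2/\gamma$. Therefore

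$$\frac{(u'-u)^2}{|u|}\le\frac{\nu_i\tau}{|\tau-\tau_0|},\qquad\nu_i=2\gamma\varepsilon_i^2=\frac c{c_3^2d^4n_i\log^2N}.$$

The density $f$ of $\tau$ satisfies $\sup_\tau(1+\tau)f(\tau)\lesssim\sqrt d$, and $\mathbb E\tau\le\sqrt d$. Splitting the integral at $|\tau-\tau_0|=1$ gives, uniformly in $\tau_0$,

$$\mathbb E\min\Big\{1,\frac{\nu_i\tau}{|\tau-\tau_0|}\Big\}\le c\sqrt d\,\nu_i\log(e/\nu_i)=:\eta_i .$$

Since $k<d\le N$, a large absolute $c_3$ ensures $2\sum_in_i\eta_i\le10^{-4}$.

*Step 3: coupling.* Define the *mixed run* to use $U$ on regular steps and $U_i$ on all others. Given any past transcript, the next steps of the mixed and surrogate runs have affinity at least $1-\eta_i$. Their full transcripts therefore have affinity at least $1-\sum_in_i\eta_i$. Their total variation distance is at most $(2\sum_in_i\eta_i)^{1/2}\le0.01$.

Now drive the mixed and true runs by the same random variables. Suppose that the mixed transcript satisfies (11) and that all $E_j\le A$. A step that is not regular then has $|Z|>\ell_i$, so $U_i(Z)>16A$ and

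$$U(y+Z)\ge U_i(y+Z)\ge9A .$$

By (10) and (11), $U_i(y)\le U(y)\le A+1$. Both runs therefore reject that step, and so they coincide throughout. Some $E_j$ exceeds $A$ with probability at most $Ne^{-A}<0.001$.

We conclude that, for either value of $t$, there is a coupling with the following property. With probability at least $0.95$, the event $\mathcal G$ holds, (11) holds, and the true and surrogate transcripts agree.

*Step 4: conclusion.* For ii), take $t=t_{k+1}$. For some choice of matrices in $\mathcal G$, the true run has $t|X_N|^2\le R/Q\le0.01$ with probability at least $0.95$. As $kr<d$, the matrix $\Lambda_k$ has a kernel, on which $\pi$ has variance $1/t$. So $\pi(t|y|^2\le0.01)\le0.08$, which proves ii).

For i), let $\Lambda\succ\Lambda'$ be the two precision matrices, and work on $\mathcal G$. Suppose that $\chi(S)\le\chi_0$ for both. Each of them is then within a factor $d\chi_0$ of a multiple of $S^{-1}$. So the ratio $v^{\mathsf T}\Lambda v/v^{\mathsf T}\Lambda'v$ varies with $v$ by a factor of at most $d^2\chi_0^2$.

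But this ratio equals $3d^2\chi_0^2$ on the kernel of $\Lambda_k$. It is at most $2$ on a top eigenvector, since $\|\Lambda_k\|\ge10^{-4}t_1\ge t_{k+1}$. Hence no $S$ succeeds for both targets.

The surrogate run does not depend on $t$. So, for one value of $t$, the probability that $\mathcal G$ holds and the surrogate succeeds is at most $1/2$. For the true run it is at most $0.55$. Since $0.55/0.98<2/3$, some choice of matrices in $\mathcal G$ proves i). $\square$

### 7.3. Proof of Theorem 3

Split $y=(y_1,y_2)$ into blocks of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. For a matrix $G$ with $\|G\|\le1$, define

$$U_G(y)=\tfrac16\Big(|y_1+Gy_2|^2+\tfrac9\kappa|y_2|^2\Big).$$

The map $y\mapsto(y_1+Gy_2,y_2)$ and its inverse have squared norm less than $3$, so this target lies in $\mathcal N_\kappa$. Its covariance $\Sigma_G$ satisfies

$$\operatorname{tr}(\Sigma_G^{-1}\Sigma_{G'})=d+\tfrac\kappa9\|G-G'\|_F^2 .$$

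Suppose that $S$ succeeds for both $G$ and $G'$. Label them so that $\lambda=\lambda_{\min}(\Sigma_G^{-1}S)\le\lambda_{\min}(\Sigma_{G'}^{-1}S)$. Then $S\succeq\lambda\Sigma_{G'}$ and $\operatorname{tr}(\Sigma_G^{-1}S)\le d\chi_0\lambda$. It follows that

$$\|G-G'\|_F^2\le9d\chi_0/\kappa .$$

Give $G$ independent $N(0,1/(16d))$ entries, conditioned on $\|G\|\le1$. The conditioning event has probability at least $1/2$, and $G$ has $m\ge2d^2/9$ entries. Bound the probability of a Frobenius ball by its volume times the maximal density. This shows that any fixed $S$ succeeds with probability at most

$$p=2(c\chi_0/\kappa)^{m/2}.$$

*Iterations.* Condition on all $W_j$, $E_j$ and the auxiliary randomness, which are independent of $G$. The output is then a function of the $N$ accept/reject decisions. Hence $2/3\le2^Np$, which gives the first bound.

*Epochs.* We show that each epoch can be reproduced from a short message. Except with probability $0.001$, all $E_j$ and $|W_j|$ are at most $N$, and then $U_G(X_j)\le N^2$ for all $j$. In an epoch that starts at $x$ with covariance $C$, write

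$$U_G(x+C^{1/2}w)-U_G(x)=v^{\mathsf T}w+\tfrac12w^{\mathsf T}Jw .$$

Here $|v|^2\le2\|J\|U_G(x)$, and all current and proposed points have $|w|\le N^2$. There are two cases.

- If $\|J\|>N^{10}$, some unit linear functional of $\Sigma_G^{-1/2}Z_j$ has standard deviation above $N^5$. Each proposal then lands in $\{U_G\le N^2\}$ with conditional probability at most $2N^{-4}$. The message is "reject everything".
- Otherwise, the message lists the entries of $v$ and $J$, rounded to multiples of $N^{-10}$. This changes each energy difference by at most $N^{-5}$. A decision changes only if $E_j$ is within $N^{-5}$ of the true difference, which has conditional probability at most $2N^{-5}$.

There are at most $N^{cd^2}$ possible messages. Except with probability $0.01$, the output is a fixed function of the conditioned randomness and $k$ messages. Hence $2/3-0.01\le N^{ckd^2}p$, which gives the second bound. $\square$

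## Appendix A

**Proof of Lemma 1.** The chain stays in $B$ if all $|W_j|\le N$. This fails with probability at most $N2^{d/2}e^{-N^2/4}\le e^{-N}$, which proves (a).

We have $h\le q(0)e^{U(x)}$, $\mu(h)\le1$, $\mu(B)\le\operatorname{Leb}(B)$ and $q(0)\operatorname{Leb}(B)\le N^{2d}$. These give (b).

For (c), let $F=B\cap\{U>U(x)+s\}$. By (4) and the invariance of $\mu$,

$$\mathbb P(X_j\in F)\le Nq(0)e^{U(x)}\mu(F)\le N^{2d+1}e^{-s}.$$

Sum over $j$ and use (a).

For (d) we use Carne's argument [5]. The modified chain is reversible and satisfies (4), (a) and (b). Let $F=B\cap\{|y-x|>(s+1)\ell\}$. If $T_l$ are the Chebyshev polynomials and $\Xi_j$ is a simple random walk on $\mathbb Z$, then $P^j=\mathbb E\,T_{|\Xi_j|}(P)$.

Here $\|T_l(P)\|\le1$. Also $\langle h,T_l(P)1_F\rangle=0$ for $l\le s$, because all moves have length at most $\ell$. So, for $j\le n$,

$$\langle h,P^j1_F\rangle\le2e^{-s^2/(2n)}\|h\|\,\|1_B\| .$$

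Sum over $j$ and over the time of the first acceptance, and use (a) and (b). $\square$

**Proof of Lemma 2.** Let $Z\sim N(0,C)$. By symmetry and Markov's inequality, the event $\{\nabla U(y)\cdot Z\le0,\ K|Z|^2\le2\}$ has probability at least $1/4$. Its intersection with $\{z^{\mathsf T}C^{-1}Z\ge-2\}$ has probability at least $1/5$. On that intersection, $U(y+Z)\le U(y)+1$ and $q(Z-z)\ge e^{-5/2}q(Z)$. Hence

$$\int\min\{q(y'-y),q(y'-y-z)\}\min\{1,e^{U(y)-U(y')}\}\,dy'\ge\varepsilon_0:=e^{-7/2}/5 .\tag{12}$$

This gives the bound on the acceptance probability. It also gives the total variation bound, after labelling the two points so that $U(y)\le U(y+z)$.

For (5), integrate the inequality

$$(g(y+z)-g(y))^2\le2(g(y')-g(y))^2+2(g(y')-g(y+z))^2$$

against

$$\min\{q(y'-y),q(y'-y-z)\}\min\{e^{-U(y)},e^{-U(y+z)},e^{-U(y')}\}\,dy'\,dy .$$

By (12), the left side gives at least $\varepsilon_0$ times the integral in (5). The right side gives at most $8\mathcal E(g)$. $\square$

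**Proof of Lemma 3.** Consider one step from $y$, with random variables $W,Z,E$. Put

$$u=U(y),\quad\delta=U(y+Z)-u,\quad\alpha=e^{-\delta^+},\quad p=\mathbb E[\alpha1_{\delta>0}],\quad w=C^{-1/2}(y-x_*).$$

*Drift.* Gaussian integration by parts gives

$$\mathbb E\,\Delta V\le2\mathbb E[\alpha(w+W)\cdot W]=2d\,\mathbb E\alpha-2\mathbb E\big[\alpha1_{\delta>0}(y+Z-x_*)\cdot\nabla U(y+Z)\big].$$

By convexity, the last inner product is at least $u-U(x_*)$ when $\delta>0$. Thus $\mathbb E\,\Delta V\le2H-2pu$.

Let $\sigma=|C^{1/2}\nabla U(y)|$. For a standard normal linear functional $\xi$ of $W$,

$$\sigma\xi<\delta\le\sigma\xi+K|Z|^2/2\quad\text{almost surely.}$$

- If $\sigma\le30$, the event $\{0<\xi\le2,\ K|Z|^2\le2\}$ has probability at least $1/5$. So $p\ge\lambda:=e^{-61}/5$.
- If $\sigma>30$, the event $\{\xi\le-1,\ K|Z|^2\le20\}$ has probability at least $1/10$. So $\mathbb E\min\{\delta^-,20\}\ge2$.

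Put $\Phi=V+\lambda U^2$. When $E\le n$, the increment of $\Phi$ is at most

$$\zeta=\Delta V+\lambda1_{\delta\le E}\big(2u\delta^++\delta^+\min\{\delta^+,n\}\big)-\lambda u\min\{\delta^-,20\}.$$

We have $2\alpha\delta^+\le1$ and $\alpha(\delta^+)^2\le1$. In both cases above, it follows that

$$\mathbb E\zeta\le3H-\lambda u .$$

*Concentration.* With $\Phi=\Phi(y)$ and a standard normal $\xi'$,

$$|\zeta|\le\sqrt\Phi\,(2|\xi'|+2E+20)+|W|^2+E\min\{E,n\}.$$

Hence $\mathbb E\zeta^4\lesssim(\Phi+d^2)^2$. If $\Phi\le n^2$ and $0<s\le1/(20n)$, then also $\mathbb Ee^{2s|\zeta|}\lesssim1$, since $d\le n$. Taylor's formula and Cauchy–Schwarz now give, for an absolute $c'$,

$$\mathbb Ee^{s\zeta}\le\exp\big(s(3H-\lambda u)+c's^2(\Phi+d^2)\big).$$

Let $\varepsilon=\min\{1/20,1/c'\}$ and $s_j=\varepsilon/(n+j)$, so that $s_{j+1}+c's_{j+1}^2\le s_j$. Let $\tau$ be the first time that $\Phi(X_j)>n^2$. The process

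$$M_j=\exp\Big(s_j\Phi(X_j)+\frac{\varepsilon\lambda}{2n}\sum_{l<j}U(X_l)-\frac{4\varepsilon Hj}n\Big)\prod_{l=1}^j1_{E_l\le n},$$

stopped at $\tau\wedge n$, is then a supermartingale with $M_0\le e^{\varepsilon H}$.

Some $E_l$ exceeds $n$ with probability at most $ne^{-n}\le e^{-H}$. So, by Markov's inequality, with probability at least $1-2e^{-H}$,

$$\Phi(X_{\tau\wedge n})+\lambda\sum_{l<\tau\wedge n}U(X_l)\le4nH/\varepsilon .$$

Take $b=4/(\varepsilon\lambda)$. The right side is then at most $n^2$, which forces $\tau>n$ and proves the lemma. $\square$
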